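# Sharp Limits for the Identification of Arbitrarily Located Corruptions in Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Shin and Xiu identify corrupted data by clustering the residuals of a function approximation. For many corruptions, their simplified guarantee requires the smallest corruption to exceed twice the error of the computed fit plus about half of the largest corruption. We study what any method can achieve when the corrupted locations are arbitrary. Suppose the clean data lie within $\epsilon$ of a polynomial and the corruption magnitudes lie in $[L,U]$. For dense uniform samples on a cube, a fixed corruption rate below $1/2$ and a sufficiently large degree, the threshold for exact identification is $L=2\epsilon+U/2$. For scale-invariant methods we obtain a second exact threshold, at which $U/L$ tends to $\sqrt2$ instead of $2$ as $\epsilon/L\to0$. We then consider degree $k$ on $N$ Chebyshev nodes, with $(U-L+\epsilon)/L$ below a level depending only on $k/N$. Up to $s$ corruptions can be identified if and only if $2s$ is less than the smallest divisor of $2N$ that is at least $N-k$.

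**AMS subject classifications:** 41A10, 41A17, 65D15

**Key words:** Data corruption, function approximation, lower bounds, dynamic range, Chebyshev nodes.

## 1 Introduction

Faulty sensors and transmission errors can leave a data set with entries that are far from their true values. Locating these entries is a different task from fitting a model in their presence, and it has its own limits.

In this paper we determine some of these limits for polynomial approximation. The data are $y=f+e\in\mathbb R^m$, where $f$ contains samples of an unknown function and $e$ is sparse. Hou, Shin and Xiu [6] fit a function to $y$ and apply 2-means clustering to the absolute residuals. Their Theorem 4.2 guarantees that the support of $e$ is found exactly. When the number of corruptions is large, one of its conditions is essentially
$$|e|_{\min}\ge 2a_{\max}+\tfrac12|e|_{\max}, \tag{1.1}$$
where $a_{\max}$ is the largest error of the computed fit. They allow up to half of the data to be corrupted, and they treat corruptions of constant magnitude in a corollary.

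We ask how far these conditions can be improved by any method. We replace $a_{\max}$ by a bound $\epsilon$ on the best approximation error, and we allow the corruptions to be located anywhere.

- For dense uniform samples, a fixed corruption rate below $1/2$ and large degree, both constants in (1.1) are optimal among all methods. In one dimension we find the threshold for every degree. Once $|e|_{\max}/|e|_{\min}$ may reach $2$, it grows exponentially with the degree (Theorem 4.1).
- The method of [6] is invariant under rescaling of the data. In the same regime we find the exact threshold for such methods. For small noise, the critical ratio is $\sqrt2$ (Theorem 4.2).
- On Chebyshev grids, for nearly constant magnitudes and small noise, we find the exact number of identifiable corruptions. It depends on the divisors of the grid size. For large prime sizes, any minority of the data may be corrupted at any fixed oversampling ratio above one, with a noise tolerance independent of the grid size (Theorems 4.3 and 4.4).

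Earlier guarantees for polynomials typically restrict the corrupted locations. Kane, Karmalkar and Price [8] require outliers to be a minority in each cell of a Chebyshev partition. Nakatsukasa and Townsend [10] prove exact $L^1$ recovery at degree $k$ when the corrupted set has measure below $(k+1)^{-2}$. Roth's analog codes [13] allow arbitrary locations and bounded noise, but place no upper bound on the outliers. The thresholds found here come from having bounds on both sides, as in (1.1).

The closest techniques come from the study of integer-valued signals. Rounding differences of neighboring samples is the idea behind phase unwrapping [7] and modulo sampling [1]. Prediction across a spectral gap goes back to Szegő and Helson; see [2], and [11] for its use in modulo sampling. The dependence of noiseless uniqueness on the factorization of the signal length is known for binary signals [9] and modulo samples [14]. Small integer polynomials are used in [12] to study the stability of modulo sampling. Our contribution on Chebyshev grids is the exact corruption count under noise, together with upper and lower bounds on the noise tolerance.

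Section 2 gives the setup, and Section 3 describes two identification methods. The theorems are stated in Section 4, illustrated in Section 5 and proved in the appendices.

## 2 Setup and preliminary

Let $x_1,\dots,x_m\in D=[-1,1]^d$ be distinct nodes, let $V$ be an $n$-dimensional space of polynomials, and write $[m]=\{1,\dots,m\}$. We identify a polynomial with its vector of values at the nodes. The norm $\|\cdot\|$ is the maximum norm of a vector or sequence, and $T_k$ is the Chebyshev polynomial of degree $k$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Fix $\epsilon>0$, $0<L\le U$ and an integer $1\le s<m/2$. A decomposition $y=p+a+e$ with support $\Lambda=\operatorname{supp}(e)$ is *admissible* if
$$p\in V,\qquad \|a\|\le\epsilon,\qquad 1\le|\Lambda|\le s,\qquad L\le|e_i|\le U\quad(i\in\Lambda). \tag{2.1}$$
The vector $a$ accounts for both approximation error and ordinary noise.

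A *method* is any map $\mathcal I$ from data vectors to subsets of $[m]$. It may depend on the nodes and on all the parameters. It is *exact* if $\mathcal I(y)=\Lambda$ for every admissible decomposition. It is *scale invariant* if $\mathcal I(ty)=\mathcal I(y)$ for all $t>0$.

### 2.1 The clustering guarantee

With $s$ corruptions, the coefficient of $|e|_{\max}$ in [6, Theorem 4.2] simplifies to $\lambda/(1+\lambda)$, where
$$\lambda^2=\frac{(s-1)(m-s+1)}{s(m-s)}.$$
It tends to $1/2$ as $s\to\infty$, which gives (1.1). At a fixed corruption rate, the remaining conditions hold when $|e|_{\min}/a_{\max}$ exceeds a constant. All four fits used in [6] are positively homogeneous, so the resulting methods are scale invariant when ties are resolved consistently.

### 2.2 Ambiguous data

An exact method exists if and only if no vector has two admissible decompositions with different supports. For scale-invariant methods, decompositions at different scales must also be compared.

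**Lemma 2.1.** *Let $0<u\le1$ and $\nu=(1+u)\epsilon$. Let $\Lambda,\Lambda'\subset[m]$ have between $1$ and $s$ elements, and set*
$$E_i=\begin{cases}\{0\},& i\notin\Lambda\cup\Lambda',\\ [L,U],& i\in\Lambda\setminus\Lambda',\\ [uL,uU],& i\in\Lambda'\setminus\Lambda,\\ [(L-uU)_+,\,U-uL]\cup[(1+u)L,\,(1+u)U],& i\in\Lambda\cap\Lambda'.\end{cases}$$
*There is a vector $y$ such that $y$ and $y/u$ have admissible decompositions with supports $\Lambda$ and $\Lambda'$, respectively, if and only if some $q\in V$ satisfies $\operatorname{dist}(|q(x_i)|,E_i)\le\nu$ for all $i$.*

*Proof.* Write $y=p+a+e=p'+a'+e'$, where the primed terms obey the bounds $u\epsilon,uL,uU$. With $q=p'-p$, this identity reads $q=(a-a')+(e-e')$. The possible values of $a_i-a_i'$ form $[-\nu,\nu]$, and those of $e_i-e_i'$ form $E_i\cup(-E_i)$. They can be chosen independently for each $i$. □

### 2.3 Chebyshev nodes

Let $\theta_j=(j-\frac12)\pi/N$ for $j\in\mathbb Z$. The numbers $\cos\theta_j$ run through the $N$ zeros of $T_N$. For $0\le k\le N-2$, define
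$$\tau=\frac N{N-k},\qquad \Delta=\min\{t:\ t\mid 2N,\ t\ge N-k\}. \tag{2.2}$$
Then $2\le\Delta\le N$.

A function $z$ on these nodes corresponds to the sequence $\tilde z_j=(-1)^{j-1}z(\cos\theta_j)$. This is a bijection onto the $2N$-periodic sequences with $w_{1-j}=-w_j$. It maps
$$T_{N-t}\ \longmapsto\ (\sin t\theta_j)_{j\in\mathbb Z},\qquad 1\le t\le N. \tag{2.3}$$

Expand a $2N$-periodic sequence as $w_j=\sum_{\zeta^{2N}=1}\hat w(\zeta)\zeta^j$. By (2.3), $z$ agrees with a polynomial of degree at most $N-t$ exactly when the coefficients of $\tilde z$ vanish for $|\arg\zeta|<\pi t/N$. We call $w$ *high-pass* if $\hat w(\zeta)=0$ for $|\arg\zeta|<\pi/\tau$. Thus polynomials of degree at most $k$ give high-pass sequences. The shift is denoted by $(Sw)_j=w_{j+1}$.

## 3 Proposed methods

Both methods recover the sign vector $\sigma=\operatorname{sign}(e)\in\{0,\pm1\}^m$, and neither uses $s$. They share their first step.

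- **Step 1: Approximation.** Compute a minimizer $p^*\in V$ of $\|y-p^*\|$, and set $r=y-p^*$.

The only property of this fit that we need is
$$\|p-p^*\|\le2\|y-p\|\le 2(U+\epsilon). \tag{3.1}$$

### 3.1 Dense samples

Choose a spanning tree on the nodes, and let
$$\omega=\sup\{|q(x_i)-q(x_j)|:\ \{i,j\}\text{ is an edge},\ q\in V,\ \|q\|\le1\}.$$

- **Step 2: Identification by differences.** On each edge, estimate $|\sigma_i-\sigma_j|$ by $0$, $1$ or $2$, according as $|r_i-r_j|$ lies in $[0,U/2)$, $[U/2,L+U/2)$ or $[L+U/2,\infty)$. Attach the sign of $r_i-r_j$. Sum these differences along the tree, and return the nodes at which the sum differs from its most frequent value.

### 3.2 Chebyshev nodes in one dimension

Let $P$ be the integer polynomial of Lemma C.2, which depends only on $\tau$.

- **Step 2: Identification by recurrence.** Round $P(S)\tilde r/L$ to an integer sequence $b$. For each of the $3^{\deg P}$ initial segments with entries in $\{0,\pm1\}$, solve the recurrence $P(S)\tilde\sigma=b$ for $\sigma_1,\dots,\sigma_N$. Keep the sign vectors that belong to a decomposition of $y$ with bounds $\epsilon,L,U$; this test is a linear program. Return the support of the sparsest one.

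## 4 Theoretical results

The first two theorems concern the following regime.

**Assumption 4.1.** The space $V$ consists of the polynomials of total degree at most $k\ge1$. As $m\to\infty$, the empirical measure of the nodes converges weakly to the uniform probability measure $\mu$ on $D$. Moreover, $s=\lfloor\alpha m\rfloor$ with $0<\alpha<1/2$. The parameters $d,k,\alpha,\epsilon,L,U$ do not depend on $m$.

Independent uniform samples, as used in [6], satisfy the condition on the nodes almost surely. Put
$$R=T_k\Big(\frac{1+\alpha}{1-\alpha}\Big)\ \ge\ \frac12\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^k.$$

**Theorem 4.1.** *Under Assumption 4.1, the following hold for all sufficiently large $m$.*

1. *If $L>2\epsilon+U/2$, the method of Section 3.1 with a Euclidean minimum spanning tree is exact.*
2. *If $L<2\epsilon+\min\{U/2,\,2\epsilon R\}$, no method is exact.*
3. *If $d=1$ and $L>2\epsilon+2\epsilon R$, an exact method exists.*
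4. *If $L<2\epsilon+U/2$, $0<\delta<1$ and $k\ge k_0(\alpha,\delta,L/\epsilon)$, some vector has two admissible decompositions whose supports have at least $(1-\delta)s$ elements each and share at most $\delta s$.*

*Proof.* See Appendix A. □

The threshold is therefore $L=2\epsilon+\min\{U/2,2\epsilon R\}$ when $d=1$. In every dimension it is $L=2\epsilon+U/2$ once $R\ge U/(4\epsilon)$. The constants in (1.1) were derived from the clustering objective, but they are also the constants of the identification problem itself. Part 4 shows that, below the threshold, almost the whole support can be ambiguous.

For large degree, a scale-invariant method cannot reach this threshold.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. If*
$$U^2+(4U+6L)\epsilon<2L^2, \tag{4.1}$$
*a scale-invariant exact method exists for all sufficiently large $m$. If the reverse strict inequality holds and $k\ge k_0(\alpha,\epsilon,L,U)$, no such method exists for any sufficiently large $m$.*

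*Proof.* See Appendix B. □

For $U=L$, condition (4.1) is $L>10\epsilon$, compared with $L>4\epsilon$ when the scale is known. As $\epsilon/L\to0$ it becomes $U<\sqrt2L$. Taking $\sqrt2<U/L<2$ and small $\epsilon/L$ shows that $a_{\max}$ in [6, Theorem 4.2] cannot be replaced by any degree-independent multiple of $\epsilon$, whichever homogeneous fit is used.

We next turn to nearly constant magnitudes, for which far fewer samples are needed.

**Assumption 4.2.** The nodes form the tensor grid of zeros of $T_N$, so that $m=N^d$. The space $V$ consists of the polynomials of degree at most $k\le N-2$ in each variable. The numbers $\tau$ and $\Delta$ are given by (2.2).

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Suppose Assumption 4.2 holds and*
$$U-L+\epsilon\le L\exp\big(-C\tau\log^2(2\tau)\big). \tag{4.2}$$
*Then an exact method exists if and only if $2s<\Delta^d$. If $d=1$ and $2s<\Delta$, the method of Section 3.2 is exact and solves at most $\exp(C\tau^2\log(2\tau))$ linear programs.*

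*Proof.* See Appendix C. □

For noiseless data and unrestricted magnitudes, the classical minimum-distance condition is $2s<(N-k)^d$. Under (4.2), the number $N-k$ is rounded up to a divisor of $2N$. In particular, if $N$ is prime and $k\le N-3$, every $s<m/2$ is allowed.

An exponential dependence on $\tau$ is unavoidable.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following hold under Assumption 4.2.*

1. *If $N\ge\exp(C\tau^2)$ is prime and $U-L+\epsilon\le L\exp(-C\tau)$, an exact method exists for every $s<m/2$.*
2. *If $d=1$, $J=\lfloor\min\{\tau/32,\sqrt s\}\rfloor\ge2$ and $L\le2\epsilon\exp(J/4)$, no method is exact, even when $U=L$.*

*Proof.* See Appendix D. □

Thus, for $d=1$, $U=L$, $\tau\ge64$, $\tau^2\le s<N/2$ and prime $N\ge\exp(C\tau^2)$, the critical ratio $L/\epsilon$ is $\exp(\Theta(\tau))$.

## 5 Examples

The numbers in this section are evaluations of the formulas above.

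### 5.1 The transition at ratio two

Take $d=1$, $k=32$ and $\alpha=0.05$, so that $R\approx1.05\times10^6$. By Theorem 4.1, the critical value of $L/\epsilon$ is $4$ when $U=L$, and $40$ when $U=1.9L$. When $U\ge2L$, it is about $2.1\times10^6$.

### 5.2 Consecutive grid sizes

Take $d=1$ and $k=920$. The table lists the largest identifiable $s$.

| $N$ | 1020 | 1021 | 1022 | 1023 | 1024 |
|---|---|---|---|---|---|
| $\Delta$ | 102 | 1021 | 146 | 186 | 128 |
| Unrestricted magnitudes, no noise | 49 | 50 | 50 | 51 | 51 |
| Under (4.2) | 50 | 510 | 72 | 92 | 63 |

Clustering the residuals of least absolute deviations cannot reach the value $510$. A vertex solution of that problem interpolates at least $n=921$ entries. If $N=1021$ and $100<|\Lambda|\le510$, these include both a clean and a corrupted entry. No rule that classifies an entry by the value of its residual can separate the two.

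## 6 Summary

For dense uniform samples, large degree and arbitrary corruption locations at a fixed rate below $1/2$, the constants in (1.1) are optimal among all methods. Scale invariance lowers the critical dynamic range for small noise from $2$ to $\sqrt2$. On Chebyshev grids, under (4.2), the number of identifiable corruptions is determined by a divisor of $2N$.

The constants in Theorems 4.3 and 4.4 are large and have not been optimized. We do not know whether the logarithms in (4.2) can be removed for general $N$.

## A Proof of Theorem 4.1

**Part 1.** By (3.1), on every edge of the tree,
$$|(r_i-r_j)-(e_i-e_j)|\le2\epsilon+2(U+\epsilon)\omega. \tag{A.1}$$
If $|\sigma_i-\sigma_j|$ equals $0$, $1$ or $2$, then $|e_i-e_j|$ lies in $[0,U-L]$, $[L,U]$ or $[2L,2U]$, respectively. In the last two cases, $e_i-e_j$ has the sign of $\sigma_i-\sigma_j$.

Hence all differences are estimated correctly when the right side of (A.1) is less than $L-U/2$. They determine $\sigma$ up to an additive constant. Since $s<m/2$, the most frequent value of $\sigma$ is zero, and the method returns $\Lambda$.

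It remains to show that $\omega\to0$. Let $\delta_m$ be the largest distance from a point of $D$ to the set of nodes. Weak convergence gives $\delta_m\to0$. Since $D$ is connected, the edges of a minimum spanning tree have length at most $2\delta_m$. As $V$ is finite-dimensional, there is a $K$ such that each $q\in V$ has Lipschitz constant at most $K\max_D|q|$. Once $K\delta_m\le1/2$, it follows that
$$\max_D|q|\le2\|q\|\quad(q\in V),\qquad \omega\le4K\delta_m. \tag{A.2}$$
This proves part 1.

The lower bounds use the following polynomial.

**Lemma A.1.** *Let $0<\nu<h<\nu R$. For large $m$, there is $q\in V$ with $\|q\|=h$ such that $\{i:|q(x_i)|>\nu\}$ has between $2$ and $s$ elements.*

*Proof.* Choose $0<\alpha'<\alpha$ with $h<\nu T_k(\frac{1+\alpha'}{1-\alpha'})$. Writing $x^{(1)}$ for the first coordinate, set
$$q_0(x)=T_k\Big(\frac{x^{(1)}+\alpha'}{1-\alpha'}\Big),\qquad q=\frac{h\,q_0}{\|q_0\|}.$$
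Since $\|q_0\|\to T_k(\frac{1+\alpha'}{1-\alpha'})$, for large $m$ we have $|q|\le\nu$ wherever $x^{(1)}\le1-2\alpha'$. The remaining nodes number $(\alpha'+o(1))m\le s$. Finally, $|q|>\nu$ on a fixed neighborhood of the face $x^{(1)}=1$, which eventually contains at least two nodes. □

**Part 2.** We apply Lemma 2.1 with $u=1$. If $L\le4\epsilon$, take $q\equiv2\epsilon$, $\Lambda=\{1\}$ and $\Lambda'=\{2\}$.

Otherwise, take $q$ from Lemma A.1 with $\nu=2\epsilon$ and $h=L-2\epsilon$. Choose $i_0$ with $|q(x_{i_0})|=h$, and put
$$\Lambda'=\{i:|q(x_i)|>\nu\},\qquad \Lambda=\Lambda'\setminus\{i_0\}. \tag{A.3}$$
The condition of Lemma 2.1 clearly holds outside $\Lambda'$ and at $i_0$. It holds on $\Lambda$ because $|q(x_i)|\le L-2\epsilon<U-L+2\epsilon$.

**Part 3.** Put $h=L-2\epsilon>2\epsilon R$. Suppose that for infinitely many $m$, Lemma 2.1 with $u=1$ gives sets $\Lambda\ne\Lambda'$ and a polynomial $q_m$. Then $h\le\|q_m\|\le2U+2\epsilon$. By (A.2), a subsequence converges uniformly to some $q\in V$ with $\max_D|q|\ge h$.

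Nodes with $|q_m|>2\epsilon$ belong to $\Lambda\cup\Lambda'$. Those with $2\epsilon<|q_m|<h$ belong to $\Lambda\cap\Lambda'$. The sizes of these two sets sum to at most $2s$. Apply weak convergence to the open sets $\{|q|>2\epsilon+\gamma\}$ and $\{2\epsilon+\gamma<|q|<h-\gamma\}$, and let $\gamma\to0$. This gives
$$\mu\{|q|\ge h\}+2\mu\{2\epsilon<|q|<h\}\le2\alpha. \tag{A.4}$$

We use the Remez inequality [3, Section 5.1]: a polynomial of degree at most $k$ that is bounded in modulus by $M$ on a subset of an interval $I$ of measure at least $(1-\alpha)|I|$ is bounded by $MR$ on $I$.

Let $O=\{x\in D:|q(x)|<h\}$. Since $O\neq D$, each component $I$ of $O$ has an endpoint at which $|q|=h>2\epsilon R$. Therefore $|q|>2\epsilon$ on more than an $\alpha$-fraction of $I$. If $O$ is nonempty, the left side of (A.4) exceeds $1-\mu(O)+2\alpha\mu(O)\ge2\alpha$. If $O$ is empty, it equals $1$. Both cases contradict (A.4).

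**Part 4.** Let $\gamma=\alpha\delta/2$. Divide $D$ along its first coordinate into consecutive slabs of measures $2\alpha-3\gamma$, $\gamma$ and $1-2\alpha+2\gamma$. Let $g$ be the continuous function that equals $L$ on the first slab, is affine on the second and vanishes on the third. For large $k$, the Weierstrass theorem gives $q\in V$ with $|q-g|\le2\epsilon$ on $D$.

Divide the nodes of the first slab evenly between $\Lambda$ and $\Lambda'$. Put a node of the second slab in $\Lambda$ alone if $|q|\ge L-2\epsilon$ there, and in both sets otherwise. As in part 2, Lemma 2.1 applies. Each set has between $(\alpha-\frac32\gamma-o(1))m$ and $(\alpha-\frac12\gamma+o(1))m$ elements. They share at most $(\gamma+o(1))m$. □

## B Proof of Theorem 4.2

Normalize $L=1$. By the proof of Theorem 4.1, no method is exact when $\epsilon\ge1/4$, and (4.1) then fails. We may therefore assume $\epsilon<1/4$.

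For $u\in[0,1]$ and $\nu=(1+u)\epsilon$, define
$$g_1=1-2uU-2\nu,\qquad g_2=\min\{u,1-uU\}-2\nu,\qquad g_3=2u-U-2\nu.$$
These are positive exactly when $u<u_1$, $u_2<u<u_3$ and $u>u_4$, respectively, where
$$u_1=\frac{1-2\epsilon}{2U+2\epsilon},\quad u_2=\frac{2\epsilon}{1-2\epsilon},\quad u_3=\frac{1-2\epsilon}{U+2\epsilon},\quad u_4=\frac{U+2\epsilon}{2-2\epsilon}.$$
Cross-multiplication shows that $u_4<u_3$ is equivalent to (4.1). Likewise, $u_2<u_1$ is equivalent to $4(U+1)\epsilon<1$, which follows from (4.1) because $U\ge1$.

**Sufficiency.** Assume (4.1). Then $\max\{g_1,g_2,g_3\}$ is positive on $[0,1]$, and by continuity it is at least some $\gamma>0$.

Suppose $q$, $u$ and $\Lambda\ne\Lambda'$ satisfy the condition of Lemma 2.1. There are three cases.

- If $g_1\ge\gamma$, use $|q|\le uU+\nu$ outside $\Lambda$ and $|q|\ge1-uU-\nu$ on $\Lambda$.
- If $g_2\ge\gamma$, use $|q|\le\nu$ outside $\Lambda\cup\Lambda'$ and $|q|\ge\min\{u,1-uU\}-\nu$ on that set.
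- If $g_3\ge\gamma$, every node satisfies either $|q|\le U-u+\nu$ or $|q|\ge u-\nu$. The first holds outside $\Lambda\cup\Lambda'$, and the second holds on the symmetric difference.

Since $2s<m$, in each case the nodes split into two nonempty classes whose values of $|q|$ are at least $\gamma$ apart. Some edge of the minimum spanning tree joins the two classes. As $\|q\|\le2U+2\epsilon$, we obtain $\gamma\le(2U+2\epsilon)\omega$. This is false for large $m$ by (A.2).

Thus all admissible decompositions of positive multiples of a vector have the same support. Returning that support, or the empty set if there is no such decomposition, defines a scale-invariant exact method.

**Necessity.** Assume the reverse strict inequality, so that $u_3<u_4$. Take $u=u_3\in(0,1)$. Then $1-uU=2\nu$ and $u-\nu<U-u+\nu$. The number
$$h=\nu+\min\{U-u,\,uU\}$$
therefore exceeds $\nu$ and belongs to $[u-\nu,uU+\nu]$.

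For large $k$ we have $h<\nu R$. Take $q$ from Lemma A.1 and the sets (A.3). The value $h$ is permitted by Lemma 2.1 at $i_0$. On $\Lambda\cap\Lambda'$, every value in $[\nu,U-u+\nu]\supset[\nu,h]$ is permitted. An exact method must therefore return different sets for some $y$ and $y/u$. □

## C Proof of Theorem 4.3

We show that a bounded integer vector sufficiently close to $V$ belongs to $V$, at a tolerance depending only on $\tau$. The first step is a quantitative form of the prediction lemma in [2, Lemma 3].

For a function $G(\zeta)=\sum_jG_j\zeta^j$ on the unit circle, write $\|G\|_A=\sum_j|G_j|$. The operator $G(S)$ multiplies $\hat w(\zeta)$ by $G(\zeta)$, and $\|G(S)w\|\le\|G\|_A\|w\|$. For Lipschitz $G$, Cauchy–Schwarz and Parseval give
$$\|G\|_A\le\sup|G|+2\sup|dG/d\theta|,\qquad \zeta=\mathrm e^{\mathrm i\theta}. \tag{C.1}$$

**Lemma C.1.** *There is a real monic polynomial $Q$, depending only on $\tau$, of degree $1\le H\le C\tau^2$, such that $B:=\|Q\|_A\le\exp(C\tau)$ and $\|Q(S)v\|\le\frac12\|v\|$ for every high-pass $v$.*

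*Proof.* Put $\beta=1/(8\tau)$ and
$$g(\zeta)=\frac{2\zeta}{\mathrm e^{\beta}-\zeta}-\frac{\zeta}{\mathrm e^{4\beta}-\zeta},\qquad F(\zeta)=(1-\zeta)^2\exp(12g(\zeta)).$$
Then $F(0)=1$. On the unit circle,
$$2\operatorname{Re}g=\frac{2\sinh\beta}{\cosh\beta-\cos\theta}-\frac{\sinh4\beta}{\cosh4\beta-\cos\theta}-1.$$

Consider the arc $\pi/(2\tau)\le|\theta|\le\pi$. There $|\sin(\theta/2)|\ge1/(2\tau)\ge\sinh2\beta$, so
$$\cosh4\beta-\cos\theta\le2(1-\cos\theta)\le2(\cosh\beta-\cos\theta).$$
Since $\sinh4\beta\ge4\sinh\beta$, we obtain $\operatorname{Re}g\le-1/2$ on this arc.

The inequality $|\mathrm e^{t}-\zeta|^2\ge\mathrm e^{t}|1-\zeta|^2$ for $|\zeta|=1$ gives $|g'|\le3/|1-\zeta|^2$. On the arc we therefore have
$$|F|\le|1-\zeta|^2\mathrm e^{-6},\qquad |F'|\le40\,\mathrm e^{-6}.$$

Let $\psi(\theta)$ vanish for $|\theta|\le\pi/(2\tau)$, equal $1$ for $|\theta|\ge\pi/\tau$, and be linear in between. Where $\psi'\ne0$, we have $|\psi'|=2\tau/\pi$ and $|1-\zeta|^2\le2\pi/\tau$, so $|F\psi'|\le4\mathrm e^{-6}$. By (C.1), $\|F\psi\|_A\le92\,\mathrm e^{-6}<1/4$. For high-pass $v$ we have $F(S)v=(F\psi)(S)v$, and hence $\|F(S)v\|\le\|v\|/4$. By reflection, the same bound holds for $F(S^{-1})$.

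On $|\zeta|=\mathrm e^{\beta/2}$ we have $|g|\le6/\beta$. Cauchy's estimate bounds the Taylor coefficients by
$$|F_j|\le5\exp\big(576\tau-j/(16\tau)\big).$$
Thus $\|F\|_A\le\exp(C\tau)$, and $\sum_{j>H}|F_j|\le1/4$ for some $1\le H\le C\tau^2$. The polynomial $Q(\zeta)=\sum_{j=0}^HF_j\zeta^{H-j}$ has the required properties. □

We pass to integer coefficients by Hilbert's lattice argument [5].

**Lemma C.2.** *There is a nonzero integer polynomial $P$, depending only on $\tau$, of degree at most $C\tau^2\log(2\tau)$, such that $\|P(S)(v+\xi)\|\le1/4$ whenever $v$ is high-pass, $\|v\|\le3$ and $\|\xi\|\le\exp(-C\tau\log(2\tau))$.*

*Proof.* Choose a positive integer $I\le C\log(2\tau)$ with $4IH\,2^{-(I-1)/2}\le1/4$. The polynomials $\zeta^lQ^i$, for $0\le l<H$ and $0\le i<I$, are monic of degrees $0,\dots,IH-1$. Their coefficient matrix has determinant one. Hence the compact symmetric convex set
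$$\Big\{\sum_{i,l}c_{il}\,\zeta^lQ^i:\ |c_{il}|\le2^{\,i-(I-1)/2}\Big\}$$
has volume $2^{IH}$ in coefficient space. By Minkowski's theorem it contains a nonzero integer polynomial $P$.

With $C$ large enough, the hypothesis gives $\|\xi\|\le(2B)^{-I}$. Then
$$\|S^lQ(S)^i(v+\xi)\|\le3\cdot2^{-i}+B^i\|\xi\|\le4\cdot2^{-i}.$$
Multiplying by $|c_{il}|$ and summing proves the claim. □

**Lemma C.3.** *Let $z$ take values in $\{0,\pm1,\pm2\}$ on the zeros of $T_N$. Suppose $\|z-q\|\le\eta:=\exp(-C\tau\log^2(2\tau))$ for a polynomial $q$ of degree at most $k$, where $C$ is sufficiently large. Then $z$ agrees with a polynomial of degree at most $N-\Delta$. In particular, $z$ is zero or has at least $\Delta$ nonzero entries.*

*Proof.* Assume $z\ne0$ and put $w=\tilde z$. By Lemma C.2, the integer sequence $P(S)w$ vanishes. Thus $P(\zeta)=0$ whenever $\hat w(\zeta)\ne0$.

Let $\kappa$ be the largest order of a root of unity with $\hat w(\zeta)\neq0$. The cyclotomic polynomial of order $\kappa$ divides $P$, so Euler's function satisfies $\varphi(\kappa)\le\deg P$. Since $\kappa\le2\varphi(\kappa)^2$,
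$$\log\kappa\le C_1\log(2\tau) \tag{C.2}$$
for an absolute constant $C_1$.

The polynomial $\prod_{i=1}^{\kappa-1}(1-\zeta^i)$ vanishes at roots of unity of order below $\kappa$, and it equals $\kappa$ at those of order $\kappa$. Therefore the integer sequence $w'=\prod_{i=1}^{\kappa-1}(1-S^i)w$ satisfies
$$\sum_{j=0}^{\kappa-1}w'_j\zeta^{-j}=\kappa^2\hat w(\zeta)\qquad(\operatorname{ord}\zeta=\kappa).$$
These numbers are Galois conjugate algebraic integers, and one of them is nonzero. Their product is thus a nonzero integer:
$$\prod_{\operatorname{ord}\zeta=\kappa}\kappa^2|\hat w(\zeta)|\ge1. \tag{C.3}$$

Suppose that $X=\kappa/(2\tau)>1$. Let $G\ge1$ count the integers $1\le t<X$ coprime to $\kappa$. For each of them, $\zeta=\exp(2\pi\mathrm it/\kappa)$ has argument below $\pi/\tau$, so $|\hat w(\zeta)|\le\eta$. All other coefficients have modulus at most $2$. Hence (C.3) gives
$$G\log(1/\eta)\le\kappa\log(2\kappa^2). \tag{C.4}$$

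We claim that $G\log\kappa\ge cX$. This is clear for $X\le2$, since $\kappa\ge3$. For $X>2$, Chebyshev's estimate says that the logarithms of the primes below $X$ sum to at least $cX$. The primes dividing $\kappa$ contribute at most $\log\kappa$. There are at most $G-1$ others, each contributing at most $\log\kappa$. This proves the claim.

Together with (C.2) and (C.4), the claim gives $\log(1/\eta)\le C_2\tau\log^2(2\tau)$ for an absolute constant $C_2$. This is a contradiction when $C>C_2$.

It follows that $\kappa\le2\tau$. Then $2N/\kappa$ is a divisor of $2N$ that is at least $N-k$, so $2N/\kappa\ge\Delta$. By (2.3), $\hat w(1)=0$. Every $\zeta$ with $\hat w(\zeta)\ne0$ therefore satisfies
$$|\arg\zeta|\ge2\pi/\kappa\ge\pi\Delta/N.$$
By Section 2.3, $z$ has degree at most $N-\Delta$, and so it has at most $N-\Delta$ zeros. □

**Sufficiency in Theorem 4.3.** Take two decompositions of the same vector with bounds $\epsilon,L,U$ and at most $s$ corruptions each. Let $p,p'$ be their polynomials and $\sigma,\sigma'$ their sign vectors. Then $z=\sigma-\sigma'$ satisfies
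$$\|z-(p'-p)/L\|\le2(U-L+\epsilon)/L. \tag{C.5}$$
By (4.2) and Lemma C.3, on each axis-parallel grid line $z$ is zero or has at least $\Delta$ nonzero entries.

A nonzero $z$ thus has at least $\Delta^d$ nonzero entries. Indeed, a line through one nonzero entry meets at least $\Delta$ parallel slices on which $z$ is nonzero, and induction on $d$ applies to each slice. If $2s<\Delta^d$, we conclude that $\sigma=\sigma'$.

For $d=1$, the residual of Step 1 satisfies
$$r/L-\sigma=(p-p^*)/L+\xi,\qquad\|\xi\|\le(U-L+\epsilon)/L.$$
The polynomial term has norm at most $3$, by (3.1) and (4.2). By Lemma C.2, the rounding in Section 3.2 gives $P(S)\tilde\sigma$ exactly. The true sign vector is therefore among the $3^{\deg P}$ candidates. By the previous paragraph, it is the unique sparsest feasible one.

**Necessity in Theorem 4.3.** Let $\kappa=2N/\Delta\ge2$. Define $w_j=1$ for $j\equiv1\pmod\kappa$, $w_j=-1$ for $j\equiv0\pmod\kappa$, and $w_j=0$ otherwise. Since $w_{1-j}=-w_j$, we have $w=\tilde z$ for a vector $z\in\{0,\pm1\}^N$ with exactly $\Delta$ nonzero entries.

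The sequence $w$ has period $\kappa$ and mean zero, so its coefficients vanish for $|\arg\zeta|<\pi\Delta/N$. Hence $z$ has degree at most $N-\Delta\le k$.

The polynomial $q=Lz^{\otimes d}\in V$ equals $\pm L$ at $\Delta^d$ nodes and vanishes at the others. If $2s\ge\Delta^d$, split those nodes into two nonempty sets with at most $s$ elements each. Lemma 2.1 with $u=1$ shows that no method is exact. □

## D Proof of Theorem 4.4

**Part 1.** We combine Lemma C.1 with the periodicity argument of [2]. Restrict the vector $z$ in (C.5) to a grid line, and put $w=\tilde z$. With $C$ large enough, $w=v+\xi$, where $v$ is high-pass, $\|v\|\le3$ and $\|\xi\|\le(2B)^{-4}$. Hence
$$\|Q(S)^4w\|\le\tfrac3{16}+\tfrac1{16}=\tfrac14.$$

Since $Q^4$ is monic and $w$ is integer-valued, any $4H$ consecutive entries determine the next one. There are at most $5^{4H}$ such blocks. The least period of $w$ is therefore at most $5^{4H}<N$. It also divides $2N$, so it equals $1$ or $2$.

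Thus $j\mapsto z(\cos\theta_j)$ has period $2$. As $\cos\theta_0=\cos\theta_1$, it is constant. It follows that $z$ is constant on the whole grid. Since $2s<m$, this constant is zero, and the two supports agree.

**Part 2.** We use a pigeonhole argument of the kind familiar for polynomials with coefficients $0,\pm1$; compare [4]. Put $W=J^2\le s$. To each nonempty $A\subset[W]$, attach the moments
$$M_l(A)=\sum_{j\in A}(-1)^{j-1}\Big(\frac{j-1/2}{W}\Big)^l,\qquad l\ge0.$$

Divide $[-W,W]^J$ into $2^{W-J}$ cubes of side $4W2^{-J}$. Since $2^{W-J}<2^W-1$, two distinct nonempty sets $\Lambda,\Lambda'$ have their first $J$ moments in the same cube. All their moments differ by at most $W$. Consequently,
$$|M_l(\Lambda)-M_l(\Lambda')|\le4W2^{\,l-J}\qquad(l\ge0). \tag{D.1}$$

Let $z=\mathbf 1_\Lambda-\mathbf 1_{\Lambda'}$. By (2.3) and discrete orthogonality, the coefficient of $T_{N-t}$ in the interpolant of $z$ is
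$$c_t=\frac2N\sum_{j=1}^W(-1)^{j-1}z_j\sin t\theta_j,\qquad 1\le t<N.$$
For $t<N-k$, we have $\pi tW/N\le\pi J^2/\tau<J/10$. Expanding the sine and using (D.1) gives
$$|c_t|\le\frac2N\sum_{l\ge0}\frac{(J/10)^l}{l!}\,4W2^{\,l-J}=\frac{8W}N\,2^{-J}\mathrm e^{J/5}.$$

There are fewer than $N/\tau$ such terms. Deleting them from the interpolant leaves a polynomial $q\in V$ with
$$\|q-z\|\le\frac{8J^2}{\tau}\,2^{-J}\mathrm e^{J/5}\le\frac J4\,\mathrm e^{-0.49J}\le\mathrm e^{-J/4}.$$
Hence $\|Lq-Lz\|\le2\epsilon$. Lemma 2.1, applied to $Lq$ with $u=1$, gives a vector with admissible supports $\Lambda$ and $\Lambda'$. □
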